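# The Value of Feedback in Robust Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Robust booking limits are fixed before sales begin. On a single leg with interval demand, they are known to attain the minimax regret over all non-anticipating policies. We ask what they give up on a network, and what kind of feedback recovers the loss. Throughout, requests are divisible, they arrive in any order, and the total demand for each product lies in a known interval.

When the feasible sales form a polymatroid, as in tree networks with a common destination, we construct fixed booking limits whose regret is at most 4.45 times the adaptive optimum, whatever the fares, capacities, and intervals. With two fares, fixed limits are exactly optimal on these networks, and the minimax regret has a closed form. No such constant exists for hub-and-spoke networks. With two fares in ratio $\theta$, the best booking limits can lose a factor arbitrarily close to $\theta$.

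Nevertheless, one simple form of feedback suffices on every network. Some optimal policy observes only its own sales, closes each product at most once, and never reopens it.

## 1. Introduction

A seller with little demand data must protect capacity against requests that may never come. Perakis and Roels (2010) studied this problem on networks. They set booking limits on arbitrary sets of products and chose them to minimize the maximum regret over all demands and arrival orders. These controls are open loop: they do not change during the booking horizon. Perakis and Roels also observed that it can help to raise the limit of a product when a complementary product sells. This leaves a question that optimization within the class of booking limits cannot settle. How much feedback does a robust control need?

In this paper, we compare booking limits with the best non-anticipating policy, instance by instance, under interval uncertainty and with divisible requests. The comparison is demanding, because regret can be tiny relative to revenue. A policy that earns 99% of the optimal revenue may still have many times the optimal regret. We obtain three answers.

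- **On polymatroid networks, no feedback is needed, up to a constant.** Explicit booking limits are within a factor $3+1/\ln 2<4.45$ of the optimal regret (Proposition 1). They may be exponentially many, but each request is decided by one linear optimization problem (LP) of polynomial size. With two fares, the factor is one (Proposition 2).
- **On hub-and-spoke networks, feedback can be worth an unbounded factor.** When demand lower bounds are zero and fares differ by a ratio of at most $\theta$, the worst-case factor lies between $\theta$ and $2\theta$. The upper bound is already achieved by first-come-first-served (Proposition 3).
- **On every network, irreversible closings triggered by sales are optimal.** Neither reopening a product nor observing refused demand lowers the minimax regret (Proposition 4). This is an existence result.

**Literature Review.** Ball and Queyranne (2009) introduced competitive analysis to single-leg revenue management (RM). Lan et al. (2008) added demand intervals and showed that nested booking limits are optimal among all online policies, for both the competitive ratio and the regret. Their theorem is the closest precedent for ours. Later single-leg work considers adjustable regret (Lan 2023) and demand advice (Balseiro et al. 2022, Golrezaei et al. 2023).

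Beyond one leg, Ahmadi-Javid and Mohammadi (2027) proved that fixed thresholds attain the optimal competitive ratio when resources have nested compatibility, fares increase along the nesting, and demand is unrestricted. Gamlath et al. (2019) showed that the greedy ratio cannot be improved for matching with edge arrivals, which resembles hub-and-spoke RM with one fare. Their result concerns the worst network, whereas our benchmark is the best policy for the given network. We have found no published constant-factor comparison between booking limits and the adaptive minimax regret on polymatroids.

We borrow three ideas. The adversary who either stops or sends more demand comes from Ball and Queyranne (2009) and Lan et al. (2008). Randomly shifted geometric rounding appears, among other places, in the buyback algorithm of Ashwinkumar and Kleinberg (2009). Serving each weight bucket after contracting the heavier ones is a device of Feldman et al. (2015) for the matroid secretary problem. Those last two papers approximate the offline value, while we charge each loss to the regret of the optimal online policy.

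**Outline.** Section 2 defines the model. We treat polymatroid networks in §3 and hub-and-spoke networks in §4. In §5, we characterize an optimal policy for general networks, and §6 lists the questions that remain.

**Notations.** For $v\ge0$, let $|v|$ be the sum of its components, $v(S)$ their sum over $S$, and $v|_S$ the vector with all components outside $S$ set to zero. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum, and $e_j$ is a unit vector. Given the fares $r$, the vector $v^t$ retains the components of $v$ with $r_j\ge t$, so that
$$r'v=\int_0^\infty |v^t|\,dt.$$
A point is *maximal in $Q$ below $v$* if it is a maximal element of $\{x\in Q:x\le v\}$.

## 2. Problem Statement

A network has $K$ legs with capacities $c$, and $N$ products with fares $r>0$ and a 0–1 incidence matrix $A$. Total demand $d$ lies in $[l,u]$, where $0\le l\le u<\infty$. The feasible sales and the hindsight revenue are
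$$P=\{x:Ax\le c,\ 0\le x\le u\},\qquad V(d)=\max\{r'x:x\in P,\ x\le d\}.$$

**Non-Anticipating Policies.** Demand arrives as a finite sequence of requests, each for some quantity of one product. A policy irrevocably accepts any part of each request and keeps its sales in $P$. It knows the past, but not whether more requests will come. Its regret is the supremum of $V(d)-r'x$ over all sequences with total $d\in[l,u]$, where $x$ is the final sales vector. Let $\rho^*$ be the smallest regret of any policy.

This minimum is attained. Indeed, a policy is a point in a product of compact intervals, one for each history, and each feasibility or regret requirement is a closed linear constraint. Randomization does not help against a sequence fixed in advance, because a random policy can be replaced by its expected decisions.

**Booking Limits.** Following Perakis and Roels (2010), we allow a limit $y_S\ge0$ on any set $S$ of products. The control accepts as much of each request as keeps sales in
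$$Q=\{x\in P:x(S)\le y_S\text{ for all }S\}.$$
Its final sales are maximal in $Q$ below $d$. Let $\rho(y)$ be its regret, and let $\rho^{BL}=\inf_y\rho(y)\ge\rho^*$.

**Polymatroid Networks.** A compact, convex, down-closed set $P\subseteq\mathbb R^N_+$ is a *polymatroid* if, for each $v\ge0$, all points maximal in $P$ below $v$ have the same sum. This sum is the *rank* $g(v)$.

The feasible sales form a polymatroid whenever the sets of products using any two legs are nested or disjoint. Examples are a single leg and a tree of flights in which all itineraries share a destination. Upgrades and flexible products also give polymatroids, provided that each customer needs one seat and seats are assigned at the end.

We use four standard facts (Edmonds 1970; Schrijver 2003, Chapter 44).

- **(P1)** The rank is nondecreasing, and $g(v)+g(w)\ge g(v\vee w)+g(v\wedge w)$.
- **(P2)** A point $x\in P$ with $x\le v$ maximizes $r'x$ among such points if and only if $|x^t|=g(v^t)$ for all $t>0$. Hence $V(v)=\int_0^\infty g(v^t)\,dt$.
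- **(P3)** We have $P=\{x\ge0:x(S)\le f(S)\text{ for all }S\}$, where $f(S)=\max_{x\in P}x(S)$. The sets that are tight at a given $x\in P$ are closed under union.
- **(P4)** A Minkowski sum of nonnegative multiples of polymatroids is a polymatroid.

## 3. Polymatroid Networks

In this section, $P$ is a polymatroid. We first bound $\rho^*$ from below. We then group fares into buckets and use that bound twice, once for the loss inside buckets and once for the loss between them.

### 3.1 A Lower Bound on the Minimax Regret

For $d\in[l,u]$ and $s\ge1$, define
$$D_d(s,t)=g(d^{t/s}\vee u^t)-g(u^t),\qquad I(d,s)=\int_0^\infty D_d(s,t)\,dt.$$
Thus $D_d(s,t)$ is the amount of demand with fares in $[t/s,t)$ that still fits when the more expensive products have maximal demand and are served first.

**Lemma 1.** *For all $d\in[l,u]$ and $s\ge1$,* $\;I(d,s)\ge(s-1)V(d)-s\rho^*$.

*Proof.* Offer $d$ and then $u-d$ to an optimal policy. Let $x$ be its sales after the first part and $\tilde x$ its sales after both. The sequence may end at either point, so
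$$r'x\ge V(d)-\rho^*,\qquad r'\tilde x\ge V(u)-\rho^*.$$
For each $t$, the vector $x^{t/s}+(\tilde x-x)^t$ is at most $\tilde x$, and so lies in $P$. It is also at most $d^{t/s}\vee u^t$. Its sum is therefore at most $g(d^{t/s}\vee u^t)$. Integrating over $t$ gives
$$(s-1)r'x+r'\tilde x\le I(d,s)+V(u).$$
Substituting the two revenue bounds completes the proof. □

### 3.2 Bucket Controls

Partition the products into buckets $B_1,\dots,B_n$, so that every fare in $B_k$ exceeds every fare in $B_{k+1}$. Write $v^{[k]}$ for the restriction of $v$ to $B_1\cup\dots\cup B_k$. Let $z$ attain $V(u)$; that is, $z$ solves the usual deterministic LP at the demand upper bounds.

Each bucket receives the capacity that $z$ leaves after serving the more expensive buckets:
$$P_k=\{x\ge0\text{ supported on }B_k:\ z^{[k-1]}+x\in P\},\qquad \hat P=P_1+\dots+P_n.$$
Let $W(d)=\max\{r'x:x\in\hat P,\ x\le d\}$, and let $b$ attain $W(l)$. The *bucket control* protects $b$ and otherwise serves requests in order of arrival. Its acceptance region is
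$$Q=\{x\ge0:\ x\vee b\in\hat P\}.$$

**Lemma 2.**

*(a) Each $P_k$ is a polymatroid, with rank $g_k(v)=g(u^{[k-1]}+v|_{B_k})-g(u^{[k-1]})$.*

*(b) The set $\hat P$ is a polymatroid contained in $P$.*

*(c) The set $Q$ is a polymatroid contained in $\hat P$. If $d\ge l$ and $x$ is maximal in $Q$ below $d$, then $x\ge b$ and $x$ is maximal in $\hat P$ below $d$.*

*Proof.* (a) By (P2), $z^{[k-1]}$ is maximal in $P$ below $u^{[k-1]}$. If $x$ is maximal in $P_k$ below $v$, then $z^{[k-1]}+x$ is maximal in $P$ below $u^{[k-1]}+v|_{B_k}$. This determines $|x|$.

(b) By (P4), $\hat P$ is a polymatroid. Let $w\in P$ be supported on the first $k-1$ buckets, and let $x\in P_k$. Raise $w$ to a maximal point of $P$ below $u^{[k-1]}$, and then to one below $u^{[k-1]}+x$. The second step changes only components in $B_k$ and adds $g_k(x)=|x|$ units. It therefore adds exactly $x$, so $w+x\in P$. Induction on $k$ gives $\hat P\subseteq P$.

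(c) The set $Q$ is compact, convex, down-closed, and contained in $\hat P$. If $x$ is maximal in $Q$ below $v$, then $x\ge v\wedge b$, and $x\vee b$ is maximal in $\hat P$ below $v\vee b$. Hence $|x|=\sum_kg_k(v\vee b)-|(b-v)^+|$, which depends only on $v$. The last assertion follows because $b\le l$. □

The next lemma bounds the cost of ignoring fare differences inside a bucket. It constructs one demand vector on which every policy must pay a share of that cost.

**Lemma 3.** *Suppose that any two fares in the same bucket have ratio at most $q$. If $d\in[l,u]$ and $x$ is maximal in $Q$ below $d$, then $W(d)-r'x\le q\rho^*$.*

*Proof.* Raise $x$ to a maximal point $\bar x=x+w$ of $\hat P$. We first show that
$$W(d)-r'x\le V(u)-r'\bar x.\tag{1}$$
Let $x^*$ attain $W(d)$. Both $x$ and $x^*$ are maximal in $\hat P$ below $d$, so $|x^*|=|x|$. Raise $x^*$ to a maximal point of $\hat P$ below $d+w$. A component with $x_j^*<d_j$ cannot increase, and any other component increases by at most $w_j$. Since $\bar x\le d+w$, the total increase is at least $|w|$. Hence $x^*+w\in\hat P\subseteq P$, which gives (1).

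Now let $\bar d=\bar x\vee l\in[l,u]$. By Lemma 2(a), telescoping gives
$$|\bar x^{[k]}|=g(u^{[k]})\quad\text{for all }k.\tag{2}$$
Fix $t>0$ no larger than the highest fare. Let $B_k$ be the cheapest bucket that contains a fare of at least $t$. We claim that
$$g(\bar d^{\,t})\le|\bar x^t|\qquad\text{and}\qquad g(\bar d^{\,t/q}\vee u^t)=g(\bar d^{\,t/q}).\tag{3}$$

For the first claim, suppose that $j\in B_k$, $r_j\ge t$, and $\bar x_j<\bar d_j$. Then $b_j\le\bar x_j<l_j$. By (P2), component $j$ of $b^t|_{B_k}$ cannot be increased in $P_k$. Neither can that of the larger vector $\bar x^t|_{B_k}$. Thus $\bar x^t|_{B_k}$ is maximal in $P_k$ below $\bar d^{\,t}$. With (2), we obtain
$$g(\bar d^{\,t})\le g(u^{[k-1]})+g_k(\bar d^{\,t})=|\bar x^t|.$$

For the second claim, all fares in the first $k$ buckets are at least $t/q$. Hence $\bar d^{\,t/q}\wedge u^{[k]}\ge\bar x^{[k]}$, and this vector has rank $g(u^{[k]})$ by (2). Then (P1) gives $g(\bar d^{\,t/q}\vee u^{[k]})\le g(\bar d^{\,t/q})$. The claim follows because $u^t\le u^{[k]}$.

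Both claims are trivial when $t$ exceeds the highest fare. Integrating (3) gives $V(\bar d)\le r'\bar x$ and $I(\bar d,q)=qV(\bar d)-V(u)$. Lemma 1 with $s=q$ now yields
$$q\rho^*\ge V(u)-V(\bar d)\ge V(u)-r'\bar x.$$
Together with (1), this proves the lemma. □

The loss between buckets is $V(d)-W(d)$. It can be large relative to $\rho^*$ when a boundary separates two nearly equal fares, so we shift the boundaries. Fix $q>1$. For $\omega\in[0,1)$, group the fares by the intervals $[q^{i+\omega-1},q^{i+\omega})$, $i\in\mathbb Z$. Let $Q_\omega$ and $W_\omega$ be the resulting region and value.

**Lemma 4.** *For all $d\in[l,u]$,*
$$\int_0^1W_\omega(d)\,d\omega\ge V(d)-\Big(1+\frac1{\ln q}\Big)\rho^*.$$

*Proof.* By (P2) and Lemma 2(a), the bucket $[t/q,t)$ contributes to $W_\omega(d)$ the amount
$$\int_0^t\Big[g\big(d^{\max\{\tau,\,t/q\}}\vee u^t\big)-g(u^t)\Big]d\tau
=t\Big[\frac{D_d(q,t)}q+\int_1^q\frac{D_d(s,t)}{s^2}\,ds\Big],$$
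where we substituted $\tau=t/s$. Summing over $t=q^{i+\omega}$ and integrating over $\omega$ amounts to integrating against $dt/(t\ln q)$. Hence
$$\int_0^1W_\omega(d)\,d\omega=\frac1{\ln q}\Big[\frac{I(d,q)}q+\int_1^q\frac{I(d,s)}{s^2}\,ds\Big].$$
Apply Lemma 1 to each term. Inside the bracket, the coefficient of $V(d)$ is
$$\frac{q-1}q+\int_1^q\frac{s-1}{s^2}\,ds=\ln q,$$
and the coefficient of $\rho^*$ is $-(1+\ln q)$. □

### 3.3 Averaged Booking Limits

Lemmas 3 and 4 already give a guarantee for a control whose shift is drawn at random. We now show that averaging the limits themselves gives a deterministic control with the same guarantee.

**Lemma 5.** *Let $Q_1,\dots,Q_m\subseteq P$ be polymatroids, and let $\lambda_i>0$ sum to one. Let $\varphi_i(d)$ be the smallest revenue of a point maximal in $Q_i$ below $d$. Then the booking limits $y_S=\sum_i\lambda_i\max_{x\in Q_i}x(S)$ satisfy*
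$$\rho(y)\le\sup_{d\in[l,u]}\Big\{V(d)-\sum_i\lambda_i\varphi_i(d)\Big\}.$$

*Proof.* By (P3) and (P4), the acceptance region is the polymatroid $\sum_i\lambda_iQ_i$. Let $x$ be maximal in it below $d\in[l,u]$, and let $T$ be the union of the sets tight at $x$. Then $x(T)=y_T$, and $x_j=d_j$ for $j\notin T$.

Write $x=\sum_i\lambda_ix_{(i)}$ with $x_{(i)}\in Q_i$. Since $x(T)=y_T$, each $x_{(i)}$ maximizes the sales on $T$ over $Q_i$. Let $\tilde d$ equal $u$ on $T$ and $l$ elsewhere. Raising $x_{(i)}|_T$ to a maximal point of $Q_i$ below $\tilde d$ changes no component in $T$. Therefore
$$\sum_i\lambda_i\varphi_i(\tilde d)\le r'(x|_T)+r'(l|_{T^c})=r'x-r'\big((d-l)|_{T^c}\big).$$
On the other hand, truncating an optimal solution for $d$ at $\tilde d$ shows that
$$V(d)\le V(\tilde d)+r'\big((d-l)|_{T^c}\big).$$
Combining the two gives $V(d)-r'x\le V(\tilde d)-\sum_i\lambda_i\varphi_i(\tilde d)$. □

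**Proposition 1.** *If $P$ is a polymatroid, then for all fares and demand intervals, the booking limits*
$$y_S=\int_0^1\max_{x\in Q_\omega}x(S)\,d\omega,$$
*constructed with $q=2$, satisfy*
$$\rho(y)\le\Big(3+\frac1{\ln2}\Big)\rho^*\le4.45\,\rho^*.$$
*The quantity accepted from each request is the value of an LP of size polynomial in $N$ and $K$.*

*Proof.* View $\omega$ as a point on a circle. The partition changes only at the fractional parts of $\log_qr_j$, so the integral is a convex combination of at most $N$ bucket controls. By Lemmas 5, 3, and 4,
$$\rho(y)\le\sup_{d\in[l,u]}\Big\{V(d)-\int_0^1W_\omega(d)\,d\omega\Big\}+q\rho^*\le\Big(1+\frac1{\ln q}+q\Big)\rho^*.$$
Set $q=2$.

A point $x\ge0$ lies in a bucket region if and only if there is $\tilde x$ with $x\le\tilde x$, $b\le\tilde x\le u$, and $A(z^{[k-1]}+\tilde x|_{B_k})\le c$ for all $k$. The acceptance region is a weighted sum of at most $N$ such sets, so it has a linear description of polynomial size. □

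The construction never computes $\rho^*$. It solves one deterministic LP at the upper bounds, and one at the lower bounds for each shift. When fares are either close together or far apart, a single bucket control is nearly optimal.

**Corollary 1.** *Let $P$ be a polymatroid.*

*(a) If any two fares have ratio at most $\theta$, the control with one bucket has regret at most $\theta\rho^*$.*

*(b) If any two distinct fares have ratio at least $q>1$, the control with one bucket per fare has regret at most $q\rho^*/(q-1)$.*

*Proof.* (a) Here $W=V$, so Lemma 3 applies directly.

(b) Let $\tau_k$ be the fare of bucket $k$. The control earns $W(d)=\sum_k\tau_kg_k(d)$. Moreover, $D_d(q,t)$ equals $g_k(d)$ for $t\in(\tau_k,q\tau_k]$ and vanishes outside these intervals. Hence $I(d,q)=(q-1)W(d)$, and Lemma 1 gives the bound. □

### 3.4 Two Fares

With two fares, the right average of the two controls in Corollary 1 is exactly optimal. Normalize the fares to $1$ and $\theta>1$. Write $v=v_{\rm lo}+v_{\rm hi}$ for the low-fare and high-fare parts of a vector.

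**Proposition 2.** *If $P$ is a polymatroid and every fare is $1$ or $\theta$, then*
$$\rho^{BL}=\rho^*=\Big(1-\frac1\theta\Big)\Delta,\qquad
\Delta=\big[g(u_{\rm lo}+l_{\rm hi})-g(l_{\rm hi})\big]-\big[g(u)-g(u_{\rm hi})\big].$$
*Optimal limits are obtained by averaging those of the one-bucket and two-bucket controls, with weights $1/\theta$ and $1-1/\theta$.*

*Proof.* For $d=u_{\rm lo}+l_{\rm hi}$, we have
$$V(d)=g(d)+(\theta-1)g(l_{\rm hi}),\qquad I(d,\theta)=(\theta-1)\big[g(u)-g(u_{\rm hi})+\theta g(l_{\rm hi})\big].$$
Lemma 1 with $s=\theta$ gives $\theta\rho^*\ge(\theta-1)\Delta$.

For the upper bound, fix any $d\in[l,u]$. The hindsight solution sells $g(d)$ units, of which
$$a=g(d)-g(d_{\rm hi})$$
are at the low fare.

The one-bucket control also sells $g(d)$ units. Its sales dominate $b$, and $|b_{\rm hi}|=g(l_{\rm hi})$. Its low-fare sales are therefore at most
$$a^+=g(d_{\rm lo}+l_{\rm hi})-g(l_{\rm hi}),$$
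and its regret at $d$ is at most $(\theta-1)(a^+-a)$.

The two-bucket control sells $g(d_{\rm hi})$ units at the high fare, and
$$a^-=g(d_{\rm lo}+u_{\rm hi})-g(u_{\rm hi})$$
units at the low fare. Its regret at $d$ is $a-a^-$.

The weighted average of the two regrets is at most $(1-1/\theta)(a^+-a^-)$. Applying (P1) to $u_{\rm lo}+l_{\rm hi}$ and $d_{\rm lo}+u_{\rm hi}$ gives $a^+-a^-\le\Delta$. Lemma 5 completes the proof. □

The quantity $\Delta$ is the low-fare volume that fits when high-fare demand is minimal but not when it is maximal. With two fares, the whole network thus behaves like one leg with $\Delta$ contested seats.

## 4. Hub-and-Spoke Networks

In a hub-and-spoke network, an itinerary uses at most one leg into the hub and at most one leg out of it. The feasible sales are then an intersection of two polymatroids. The next proposition shows that both Propositions 1 and 2 fail in this setting.

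**Proposition 3.**

*(a) For every $\theta>1$ and $\varepsilon>0$, there is a hub-and-spoke instance with $l=0$ and fares $1$ and $\theta$ such that $\rho^*>0$ and $\rho^{BL}\ge(\theta-\varepsilon)\rho^*$.*

*(b) On any network with $l=0$, at most $L$ legs per itinerary, and fare ratios at most $\theta$, first-come-first-served has regret at most $L\theta\rho^*$.*

*Proof.* We begin with (b). Let $x$ be the sales of first-come-first-served under demand $d$. Offer $x$ and then $d-x$ to an optimal policy. From the first part, it accepts some $\tilde x\le x$ with $r'(x-\tilde x)\le\rho^*$.

Every product in the second part uses a leg that $x$ saturates. These legs have at most $L|x-\tilde x|$ free seats in total, so the second part earns at most $L\theta\,r'(x-\tilde x)$. Hence
$$V(d)-\rho^*\le r'x+(L\theta-1)\,r'(x-\tilde x)\le r'x+(L\theta-1)\rho^*,$$
which proves (b).

For (a), fix $m\ge2$. Create $m$ groups of $m^2$ outbound legs each. A *quadruple* consists of two legs from one group and two legs from another. Let $M$ be the number of quadruples, and let $n$ be the number that contain a given leg. Every outbound leg has capacity $4n$. The inbound legs and products are as follows.

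- Each quadruple $T$ has an inbound leg of capacity 12. It carries a local product with fare 1 and upper bound 12. For each $\sigma\in T$, it also carries a product connecting to $\sigma$, with fare 1 and upper bound 4.
- Each group has an inbound leg of capacity 1. For each $\sigma$ in the group, it carries a product connecting to $\sigma$, with fare $\theta$ and upper bound 1.

Call a set $X$ of outbound legs *admissible* if it contains no quadruple. Equivalently, at most one group has two or more legs in $X$. Let $v(X)$ be the vector with 4 units of every low-fare product connecting to $X$. We need two observations.

First, if $X$ is admissible, then $v(X)\in P$. Second, if $0\le w\le u$ respects the inbound capacities, then the outbound legs whose low-fare load under $w$ exceeds $4n-1$ form an admissible set. Otherwise, the four connecting products of some quadruple would each exceed 3 units.

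*An adaptive policy.* Screen the requests by first-come-first-served on the inbound legs alone, and let $w$ be the cumulative demand that passes. Each product uses exactly one inbound leg, and all products on that leg have the same fare. Hence $r'w\ge V(d)$.

Call an outbound leg *loaded* once its low-fare load under $w$ exceeds $4n-1$. In each group, cap the low-fare sales at $4n-1$ on the first leg that becomes loaded. Accept all other screened demand as outbound capacity permits.

The caps refuse at most one low-fare unit per group. A leg that is capped or never loaded has room for all its screened high-fare demand, which is at most one unit. By the second observation, all remaining legs belong to a single group. On each of them, the overflow is at most its high-fare load under $w$, and these loads sum to at most one. Therefore
$$\rho^*\le m+\theta.$$

*Booking limits.* Consider any limits, with region $Q$ and regret $\rho$. For $i=1,\dots,m$, we construct a leg $\sigma_i$ in group $i$ and a point $x\in Q$ such that $x\le v(\{\sigma_1,\dots,\sigma_i\})$ and each of these legs has at most $\rho/m^2$ free seats under $x$.

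Start from $x=0$. At step $i$, offer the current $x$, which is accepted in full. Then offer $v(G)$, where $G$ is group $i$. The set $G\cup\{\sigma_1,\dots,\sigma_{i-1}\}$ is admissible, so the hindsight solution accepts everything. The control thus refuses at most $\rho$ units, and at most $\rho/m^2$ on some leg $\sigma_i\in G$. Delete its sales on the other legs of $G$. The resulting point is in $Q$, because $Q$ is down-closed.

Finally, offer the last $x$, then one high-fare unit on each $\sigma_i$, and then all local demand. The hindsight solution earns $12M+m\theta$ from the local and high-fare requests. The control earns at most $12M$ at the low fare and sells at most $\rho/m$ high-fare units. Hence $\rho\ge m\theta-\theta\rho/m$, so
$$\rho^{BL}\ge\frac{m\theta}{1+\theta/m}\ge\frac{\theta}{(1+\theta/m)^2}\,\rho^*.$$
Since $\rho^{BL}>0$, part (b) implies $\rho^*>0$. Taking $m$ large proves (a). □

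The adaptive policy pays to protect the first nearly full leg in a group and stops paying when a second one appears. Fixed limits cannot do this, because they must also permit every part of a sales vector that they permit. Down-closedness is the only property of the limits used in the proof, so adding constraints with arbitrary nonnegative weights would not help.

## 5. Structure of an Optimal Policy

We now return to arbitrary networks and identify a form of feedback that is always sufficient.

A *closing policy* maintains its sales $x$ and a set $C$ of closed products, initially empty. Each open product $j$ has a limit $y_j(x,C)$, which depends only on $C$ and on the sales of the other products. Requests for $j$ are accepted up to that limit, and $j$ is closed permanently when its sales reach it. Any other open product that is then at its limit is closed as well, one at a time, with the limits recomputed after each closing. The same check is made before the first request. Such a policy never needs to observe refused demand.

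To construct one, suppose that demand $d\in[0,u]$ has already arrived. Let $\mathcal K(d)$ be the set of sales vectors $x\in P$ from which some continuation policy guarantees a final regret of at most $\rho^*$. The guarantee must cover every continuation, including the empty one, that brings total demand into $[l,u]$. We do not require $x\le d$.

**Lemma 6.**

*(a) The set $\mathcal K(d)$ is compact and convex, and $0\in\mathcal K(0)$.*

*(b) If $x\in\mathcal K(d)$ and $0\le\delta\le u_j-d_j$, then $x+\tau e_j\in\mathcal K(d+\delta e_j)$ for some $\tau\in[0,\delta]$.*

*(c) If $d\le\tilde d\le u$, then $\mathcal K(\tilde d)\subseteq\mathcal K(d)$.*

*Proof.* (a) As in §2, the pairs consisting of $x$ and a successful continuation policy form a compact convex set, of which $\mathcal K(d)$ is a projection. An optimal policy shows that $0\in\mathcal K(0)$.

(b) Let $\tau$ be the response of a successful continuation policy to a request for $\delta$ units of $j$.

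(c) Let $x\in\mathcal K(\tilde d)$. Starting from $d$, refuse the next $\tilde d_j-d_j$ units of each product $j$. Pass all other demand to a policy that succeeds from $(\tilde d,x)$. If the true final demand is $\bar d\in[l,u]$, that policy ends with demand $\bar d\vee\tilde d\in[l,u]$. Its final revenue is at least $V(\bar d\vee\tilde d)-\rho^*\ge V(\bar d)-\rho^*$. □

**Proposition 4.** *On every network with interval uncertainty and divisible requests, some closing policy has regret $\rho^*$.*

*Proof.* Let $\xi(x,C)$ equal $u$ on $C$ and $x$ elsewhere. This vector treats each closed product as if all its possible demand had already arrived. We maintain the invariant
$$x\in\mathcal K(\xi(x,C)),\tag{4}$$
which holds initially by Lemma 6(a). For $j\notin C$, define
$$y_j(x,C)=\max\big\{\eta:\ x+(\eta-x_j)e_j\in\mathcal K(\xi(x,C\cup\{j\}))\big\}.$$
This expression does not depend on $x_j$. Under (4), Lemma 6(b) with $\delta=u_j-x_j$ shows that the set contains some $\eta\ge x_j$. By compactness, the maximum exists, and $x_j\le y_j\le u_j$.

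Closing $j$ when $x_j=y_j$ preserves (4) by definition. Now consider a sale of $\delta\le y_j-x_j$ units of an open product $j$, and write $\xi=\xi(x,C)$. By Lemma 6(b),
$$x+\tau e_j\in\mathcal K(\xi+\delta e_j)\quad\text{for some }\tau\in[0,\delta].$$
Since $\xi+\delta e_j\le\xi(x,C\cup\{j\})$, the definition of $y_j$ and Lemma 6(c) give
$$x+(y_j-x_j)e_j\in\mathcal K(\xi+\delta e_j).$$
The point $x+\delta e_j$ lies between these two points, so it also belongs to $\mathcal K(\xi+\delta e_j)$. Thus sales preserve (4), and in particular remain feasible.

At the end of the horizon, no request for an open product has been refused. The true demand therefore satisfies $l\le d\le\xi(x,C)\le u$. Applying (4) to the empty continuation gives
$$V(d)-r'x\le V(\xi(x,C))-r'x\le\rho^*.\qquad□$$

The proof uses only that $V$ is nondecreasing. It therefore also applies to the maximin revenue, on replacing $V-\rho^*$ by the optimal guarantee, and to the competitive ratio, on replacing it by the optimal multiple of $V$.

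Perakis and Roels proposed controls of the form $x_i\le y_i+x_j$ for complementary products. These can reopen product $i$ after a sale of product $j$. Proposition 4 shows that all the worst-case benefit of feedback can be obtained by revising the limits of products that are still open.

**Polyhedral Uncertainty.** The interval assumption cannot be dropped. Consider one seat, fares $\theta>1$ and $1$, and demands satisfying $d_{\rm hi}+d_{\rm lo}=2$ and $0\le d_{\rm hi}\le1$. Refusing the first low-fare unit and accepting everything else gives zero regret.

Now suppose that a closing policy sells $y$ of an initial low-fare unit. Its regret is $(\theta-1)y$ if a high-fare unit follows, and $1-y$ if a low-fare unit follows. One of these is at least $1-1/\theta$. Here refused demand carries information about the other product.

## 6. Conclusions

Under interval uncertainty and with divisible requests, the value of feedback depends on the network. On a polymatroid, fixed booking limits are within a factor 4.45 of the best adaptive regret, and they are optimal with two fares. On a hub-and-spoke network, they can lose a factor arbitrarily close to the fare ratio. In every case, the optimum can be reached by watching sales and closing products irreversibly.

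Three questions remain open. First, we do not know the best constant in Proposition 1, and we have not excluded that it equals one. Second, the networks in Proposition 3 are built for the worst case, and we have not determined the gap on line networks such as those of hotels. Third, Proposition 4 gives no efficient method for computing its limits on a general network.
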